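# The failure set of preconditioned gradient methods for symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse iteration fails exactly on a hyperplane, and the angle to that hyperplane controls its convergence from every starting vector. We ask what replaces the hyperplane when a positive definite preconditioner $B$ is used. The answer follows from a monotonicity law for the gradient flow on the $B$-sphere. For a simple spectrum and every $B$, the flow is Morse–Smale and its failure set is a topological sphere. The distance to the failure set grows exponentially, with sharp constants, while it is below the leading angle. Hence every other starting vector converges after a delay logarithmic in its inverse distance, independently of the dimension. Preconditioned steepest descent, with a step bounded in terms of the condition number of $B^{-1}A$ alone, satisfies similar estimates and is topologically conjugate to inverse iteration. The block flow behaves differently: it can lose the smallest eigenvector.

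## 1 Introduction

We study the computation of the smallest eigenpair of
$$Au_i=\lambda_iMu_i,\qquad \lambda_1<\lambda_2\le\dots\le\lambda_n,$$
by descent on the Rayleigh quotient $\mathsf{Rq}(x)=x^TAx/x^TMx$. The matrices $A$, $M$ and the preconditioner $B$ are symmetric positive definite of order $n\ge2$. With $\nu_{\min}$ and $\nu_{\max}$ the extreme eigenvalues of $B^{-1}A$, put
$$\kappa=\nu_{\max}/\nu_{\min},\qquad \mathsf{gap}=1-\lambda_1/\lambda_2,\qquad \gamma=\mathsf{gap}/\kappa .$$

**Inverse iteration.** The iteration $x_{m+1}=A^{-1}Mx_m$ misses $u_1$ precisely when $x_0\in\operatorname{span}\{u_2,\dots,u_n\}$. If $d$ is the $A$-angle to this hyperplane, then $\cot d(x_m)\le(\lambda_1/\lambda_2)^m\cot d(x_0)$. So one set identifies the bad starting vectors and measures the quality of all the others.

**Preconditioned eigensolvers.** The sharp estimates of Knyazev and Neymeyr [8, 9, 11] guarantee convergence to $u_1$ when $\mathsf{Rq}(x_0)<\lambda_2$. The accelerated methods of [13, 14] need a better starting vector. Alimisis, Kressner, Shao and Vandereycken [1] obtain a rate in a spherical cap around $u_1$, which is a hemisphere only when $Bu_1$ is parallel to $Mu_1$. None of these results describes the whole basin of attraction.

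**Gradient flow on the $B$-sphere.** Shao and Chen [13] observed that $\dot x=-B^{-1}\nabla\mathsf{Rq}(x)$ conserves $\|x\|_B$, so that choosing a preconditioner amounts to choosing a sphere. Near $u_1$, they compare spheres through the *leading angle*, the least $A$-angle between a vector and its $B$-orthogonal complement. Taken over all vectors, this angle is $\vartheta_*$, where $\cos\vartheta_*=(\kappa-1)/(\kappa+1)$ by Wielandt's inequality [7].

We ask the corresponding global question. *How does the choice of sphere affect the set of starting vectors that fail, and does the distance to this set still control convergence?* We write the flow, after a change of clock, and its Euler step as
$$\dot x=-\frac{\lambda_1}{\nu_{\max}}B^{-1}\Bigl(\frac{Ax}{\mathsf{Rq}(x)}-Mx\Bigr),\tag{1}$$
$$x_{m+1}=x_m-\frac{\tau\lambda_1}{\nu_{\max}}B^{-1}\Bigl(\frac{Ax_m}{\mathsf{Rq}(x_m)}-Mx_m\Bigr).\tag{2}$$
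Iteration (2) is preconditioned steepest descent (PSD) with a prescribed step. Its iterates are normalized to the $B$-sphere.

**Transversality in gradient dynamics.** For $B=M$ or $B=A$, the flow is induced by a linear one and its phase portrait is classical [5, 15]. For general $B$, the spans of eigenvectors are no longer invariant. General gradient systems can have nontransversal saddle connections, and can be delayed exponentially long by chains of saddles [3]. We exclude this with a Lyapunov function for the adjoint linearized equation. That strategy is due to Henry [6] and Angenent [2] for scalar parabolic equations, and monotone quadratic forms go back to Lewowicz [10]. The function used here appears to be new in this role.

**Paper organization.** Section 2 proves the monotonicity law. Section 3 shows that, for a simple spectrum, the phase portrait does not depend on $B$. Let $\Sigma$ be the failure set and $d$ the $B$-angle to it. Section 4 proves the sharp estimate
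$$\cot d(x(t))-\cot\vartheta_*\le e^{-\gamma t}\bigl(\cot d(x_0)-\cot\vartheta_*\bigr)\qquad\text{for }0<d(x_0)\le\vartheta_*,$$
and deduces a convergence rate for every $x_0\notin\Sigma$. For PSD with $\tau\le\tau_0(\kappa)$, Section 5 gives
$$1-\frac{\lambda_1}{\mathsf{Rq}(x_m)}\le\frac{4}{d(x_0)}\bigl(1-c(\kappa)\tau\gamma\bigr)^m\Bigl(1-\frac{\lambda_1}{\mathsf{Rq}(x_0)}\Bigr).$$
In contrast to [1, 8, 13], these bounds hold on the entire basin. Section 6 gives a counterexample for the block flow. The cited results from dynamical systems are stated in Appendix A, and the technical proofs are in Appendix B.

**Notations.** We write $t_+=\max\{t,0\}$ and $\log_+t=\log\max\{t,1\}$. The constants $c,c_0,C_1,d_*,\tau_0$ and those in $O(\cdot)$ depend only on $\kappa$. The threshold $\tau_0$ is lowered finitely many times.

## 2 A monotonicity law on the $B$-sphere

### 2.1 Normalization

Replace $B$ by $\nu_{\max}B$ and $M$ by $\lambda_1M$, and use $B$-orthonormal coordinates. Then the $B$-sphere is the unit sphere $S$, and
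$$\kappa^{-1}I\preceq A\preceq I,\qquad 0\prec M\preceq A .$$
Put $\mu_i=\lambda_1/\lambda_i$ and
$$a(x)=x^TAx,\quad \mu(x)=\frac{x^TMx}{a(x)},\quad \varepsilon=1-\mu,\quad H(x)=\mu(x)A-M,\quad r(x)=H(x)x .$$
Now (1) reads $\dot x=-r(x)$, and (2) is the map $F(x)=x-\tau r(x)$. We have
$$x^Tr=0,\qquad \nabla\mu=-2r/a,\qquad -\varepsilon I\preceq H\preceq I.$$

The relative residual $\eta=\|r\|_{A^{-1}}/\|x\|_A$ satisfies
$$\varepsilon(\mathsf{gap}-\varepsilon)\le\eta^2\le1,\qquad \eta^2a/\kappa\le\|r\|^2\le\eta^2a .\tag{3}$$
The first inequality is Temple's. It follows by averaging $(\mu_i-\mu_1)(\mu_i-\mu_2)\ge0$ over the eigencomponents of $x$.

For $x\in S$ and a nonzero $p\perp x$, with $\hat p=p/\|p\|$, define
$$h(x,p)=\hat p^TH(x)\hat p,\qquad e(x,p)=\hat p^Tr(x),\qquad \beta(x,p)=\hat p^TAx/a(x).$$
Up to a positive factor, $h$ is the term $J_1$ of the Riemannian Hessian in [13]. The inequalities of Bessel and Kantorovich [7] give $1+\beta^2\le\|Ax\|^2/a^2\le(1+\kappa)^2/(4\kappa)$. Hence
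$$|\beta|\le K:=\frac{\kappa-1}{2\sqrt\kappa}=\cot\vartheta_* .\tag{4}$$

### 2.2 The flow

The derivative of $r$ is $H-2Ax\,r^T/a$. Therefore normal vectors of hypersurfaces are transported along (1) by the adjoint equation
$$\dot p=Hp-2\,\frac{x^TAp}{a}\,r .\tag{5}$$
This equation preserves $p^Tx=0$.

**Lemma 1.** *Along (1) and (5), with $p\perp x$ and $v=H\hat p-h\hat p$,*
$$\dot h=2\|v-\beta r\|^2+\dot\mu\,\|\hat p-\beta x\|_A^2\ \ge\ 2(1+\beta^2)e^2+\dot\mu/\kappa .\tag{6}$$

*Proof.* We have $\dot H=\dot\mu A$ and $\dot\mu=2\|r\|^2/a$. Since $v\perp p$,
$$\dot h=\dot\mu\,\hat p^TA\hat p+2v^T(v-2\beta r)=2\|v-\beta r\|^2+\dot\mu\,(\hat p^TA\hat p-\beta^2a).$$
The last bracket equals $\|\hat p-\beta x\|_A^2$, which is at least $1/\kappa$ because $\hat p\perp x$. The components of $v-\beta r$ along $x$ and $\hat p$ are $e$ and $-\beta e$. ∎

### 2.3 The iteration

**Lemma 2.** *For $0<\tau\le\tau_0$, the map $G(x)=F(x)/\|F(x)\|$ is a diffeomorphism of $S$, and*
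$$\Delta:=\mu(Gx)-\mu(x)=\frac{2\tau\|r\|^2}{a}\bigl(1+O(\tau)\bigr)\ge\frac{\tau\eta^2}{\kappa}.$$
*Moreover, $h(Gx,q)-h(x,DG(x)^Tq)\ge\Delta/(2\kappa)$ for every nonzero $q\perp Gx$.*

*Proof.* See Appendix B.1. ∎

To treat both cases together, let $G$ also denote the time-one map of the flow. Set $\chi=1/\kappa$ for the flow and $\chi=1/(2\kappa)$ for the iteration. Then
$$h(x,DG(x)^Tq)+\chi\varepsilon(x)\le h(Gx,q)+\chi\varepsilon(Gx).\tag{7}$$

## 3 Global phase portrait

The *failure set* $\Sigma\subset S$ consists of the points whose orbits do not converge to $\pm u_1$. By (3), these are the points whose orbits stay in $\{\mu\le\mu_2\}$. Thus $\Sigma$ is compact, invariant and symmetric, and it contains all unit eigenvectors for $\lambda_2,\dots,\lambda_n$. Let $d(x)\in[0,\pi/2]$ be the geodesic distance from $x$ to $\Sigma$. The flow and the iteration each have their own $\Sigma$ and $d$.

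### 3.1 Transversality and conjugacy

**Theorem 3.** *Suppose all eigenvalues are simple, and let $B$ be arbitrary.*

*(a) The flow (1) is Morse–Smale. An odd homeomorphism of spheres maps its oriented trajectories onto the normalized trajectories $e^{tA^{-1}M}x$.*

*(b) For $\tau\le\tau_0$, iteration (2) is Morse–Smale. An odd homeomorphism conjugates it to normalized inverse iteration.*

*In both cases the homeomorphism sends $\pm u_i$ to $\pm u_i$. In particular, $\Sigma$ is a topological $(n-2)$-sphere and is the common boundary of the basins of $u_1$ and $-u_1$.*

*Proof.* Away from eigenvectors $\mu$ increases strictly, so the nonwandering set is $\{\pm u_i\}$. On $u_i^\perp$, the matrix $H(u_i)$ is nonsingular, with $i-1$ negative eigenvalues. Hence $u_i$ is hyperbolic. Its stable and unstable tangent spaces are the positive and negative spectral subspaces of $H(u_i)$.

Suppose that an unstable and a stable manifold meet nontransversally at $x$. Choose a nonzero $p\perp x$ normal to both, and transport it along the orbit. It remains normal to both manifolds.

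As time tends to $+\infty$, the vector $\hat p$ accumulates in the negative spectral subspace of $H$ at the limiting eigenvector. So $h$ is eventually negative. In the same way, $h$ is positive near time $-\infty$. But $h$ is nondecreasing by (7), a contradiction. This proves the Morse–Smale property.

Now work on projective space and deform the preconditioner along $B_s=(1-s)B+sA$. Since $A\preceq B_s\preceq\kappa A$, all these systems are Morse–Smale. By Theorem A.1 they are all equivalent, or conjugate in the discrete case. For $B=A$ the flow is $\dot x=A^{-1}Mx-\mu(x)x$, which projectively is the linear flow in (a).

For $B=A$, the iteration multiplies the $i$th eigencoordinate by $1+\tau(\mu_i-\mu(x))$. Deform this factor to $1+\tau\mu_i$ by scaling the term $\mu(x)$, and then linearly to $\mu_i$. The maps in the first stage are diffeomorphisms by the estimate in Appendix B.1, and those in the second stage are linear.

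Throughout, the factors are positive and strictly decreasing in $i$. So $\mu$ remains a strict Lyapunov function and the fixed points $u_i$ remain hyperbolic. Their stable and unstable manifolds are open subsets of the projectivized spans of $u_i,\dots,u_n$ and of $u_1,\dots,u_i$, and these meet transversally. Theorem A.1 applies again.

The resulting homeomorphisms fix each line $[u_i]$, because the unstable manifolds have distinct dimensions. They lift to odd homeomorphisms of spheres. ∎

**Remark 4.** The sphere $\Sigma$ is usually curved. Suppose $\lambda_2<\lambda_n$ and the failure set of the flow is a great sphere. It must then be the unit sphere of $\operatorname{span}\{u_2,\dots,u_n\}$. The residuals of its points span $u_1^\perp$, so invariance forces $Au_1\parallel u_1$. In the original variables, this says that the leading angle at $u_1$ is exactly $\pi/2$.

### 3.2 Normals of the failure set

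We do not assume that $\Sigma$ is smooth. Call a unit vector $p\perp y$ a *normal* at $y\in\Sigma$ if $y$ is a nearest point of $\Sigma$ to $y\cos s+p\sin s$ for some $s\in(0,\pi/2]$. Equivalently, for some constant $C$,
$$p^Tz\le C\|z-y\|^2\qquad\text{for all }z\in\Sigma.$$
Adjoint transport by $G$ or $G^{-1}$ therefore maps normals to normals, up to length.

**Lemma 5.** *For a simple spectrum, every normal $p$ at $y\in\Sigma$ satisfies*
$$h(y,p)\le-\chi\varepsilon(y)\le-\chi\,\mathsf{gap}.$$

*Proof.* The matrix $\mu_2A-M$ has exactly one negative eigenvalue. Testing with $u_1$ shows that it is at most $-\mathsf{gap}/\kappa$. Let $w$ be a corresponding unit eigenvector and put $Y_0=S\cap w^\perp$. For $y\in Y_0$ we have $\mu(y)\le\mu_2$, and
$$h(y,w)=w^T(\mu_2A-M)w-(\mu_2-\mu(y))\,w^TAw\le-\varepsilon(y)/\kappa .$$
By (7), the normals of every smooth hypersurface $Y_m=G^{-m}Y_0$ satisfy $h\le-\chi\varepsilon$.

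We claim that $Y_m\to\Sigma$ in the Hausdorff distance. A point outside $\Sigma$ has a neighborhood that eventually enters $\{\mu>\mu_2\}$, and this neighborhood misses $Y_m$ for large $m$. Conversely, by Theorem 3, each neighborhood of a point of $\Sigma$ contains an arc joining the two basins. Since $Y_0$ separates $u_1$ from $-u_1$, this arc meets $Y_m$ for all large $m$.

For small $s>0$, the point $y$ is the unique nearest point of $\Sigma$ to $z=y\cos s+p\sin s$. Nearest points of $Y_m$ to $z$ therefore converge to $y$, and the associated normals converge to $p$. The inequality passes to the limit. ∎

We also need to move along a normal. Put
$$z=y\cos s+p\sin s,\qquad q=-y\sin s+p\cos s,$$
and write $h=h(y,p)$, $e=e(y,p)$ and $\delta=\mu(z)-\mu(y)$. From $H(z)=H(y)+\delta A$ and $z^TH(z)z=0$ we get
$$\begin{aligned}\delta&=-(h\sin^2s+e\sin2s)/a(z),\\ e(z,q)&=h\sin s\cos s+e\cos2s+\delta\,q^TAz,\\ h(z,q)&=h\cos^2s-e\sin2s+\delta\,q^TAq .\end{aligned}\tag{8}$$

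## 4 Convergence of the flow on its entire basin

The theorems in Sections 4 and 5 require only that $\lambda_1$ be simple. We prove them for a simple spectrum and remove that assumption in Appendix B.4.

**Theorem 6.** *For every $x_0\notin\Sigma$ and $t\ge0$, the flow (1) satisfies*
$$\bigl(\cot d(x(t))-\cot\vartheta_*\bigr)_+\le e^{-\gamma t}\bigl(\cot d(x_0)-\cot\vartheta_*\bigr)_+ .$$

*Proof.* The function $d(x(t))$ is Lipschitz and positive. At a time of differentiability, write $x=y\cos d+p\sin d$ with $y$ a nearest point of $\Sigma$, and let $q$ be as in (8).

The distance from the trajectory to the fixed point $y$ bounds $d$ from above, with equality at this time. Hence $\dot d=-e(x,q)$. The trajectory through $y$ lies in $\Sigma$ in both time directions, so $e(y,p)=0$. Now (8) gives
$$\frac{\mathrm d}{\mathrm dt}\cot d=-|h(y,p)|\,\bigl(\cot d-\beta(x,q)\bigr).$$
By Lemma 5 and (4), the right side is at most $-\gamma(\cot d-K)$ whenever $\cot d>K$. Integration proves the claim. ∎

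**Remark 7.** Both constants are sharp already for $n=2$, where $\Sigma=\{\pm u_2\}$. Take $A=\operatorname{diag}(1/\kappa,1)$. If $u_1$ is the first coordinate vector, the repulsion rate at $u_2$ is exactly $\gamma$. If $u_{1,2}\parallel(\sqrt\kappa,\pm1)^T$, then $d(x(t))\to\vartheta_*$.

Theorem 6 moves the trajectory a fixed distance away from $\Sigma$. The next lemma shows that it cannot linger afterwards, however many saddles lie on its way.

**Lemma 8.** *For $x\notin\Sigma$, let $T(x)$ be the first time at which its trajectory has $\varepsilon\le\mathsf{gap}/2$. Then*
$$\gamma\,T(x)\le\pi+4\sqrt\kappa\,\log\Bigl(2\kappa+\frac{2\sqrt\kappa}{d(x)}\Bigr).$$

*Proof.* See Appendix B.2. ∎

**Theorem 9.** *Let $x_0\notin\Sigma$ and*
$$t_*=\gamma^{-1}\bigl(\log_+\cot d(x_0)+\pi+4\sqrt\kappa\log(5\kappa)\bigr).$$
*For $t\ge t_*$ we have $\mathsf{Rq}(x(t))<\lambda_2$ and*
$$\frac{\mathsf{Rq}(x(t))-\lambda_1}{\lambda_2-\mathsf{Rq}(x(t))}\le\frac{\lambda_1}{\lambda_2}\,e^{-2\gamma(t-t_*)} .$$

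*Proof.* At time $\gamma^{-1}\log_+\cot d(x_0)$, Theorem 6 gives $\cot d\le K+1\le\sqrt\kappa$, so $1/d\le\sqrt{2\kappa}$. Lemma 8 then gives $\varepsilon\le\mathsf{gap}/2$ at time $t_*$.

By (3), $\dot\varepsilon\le-2\varepsilon(\mathsf{gap}-\varepsilon)/\kappa$. So from then on $\varepsilon/(\mathsf{gap}-\varepsilon)\le e^{-2\gamma(t-t_*)}$. This ratio is $\lambda_2/\lambda_1$ times the left side of the assertion. ∎

## 5 Convergence of preconditioned steepest descent

For the iteration, the residual need not be tangent to $\Sigma$. The following lemma supplies what is needed in place of tangency.

**Lemma 10.** *There are $c_0,d_*\in(0,1]$ such that the following hold for a simple spectrum and $\tau\le\tau_0$.*

*(a) Let $z=Gx$, and let $q\perp z$ be a unit vector with*
$$h(z,q)\le-\varepsilon(z)/(4\kappa),\qquad |e(z,q)|\le c_0\varepsilon(z).\tag{9}$$
*Then $\|DG(x)^Tq\|\ge1+\tau\varepsilon(z)/(8\kappa)$.*

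*(b) Let $0<d(z)\le d_*$, and let $q$ point away from a nearest point of $\Sigma$, as in (8). Then (9) holds and $\varepsilon(z)\ge\mathsf{gap}/2$. If $d(z)=d_*$, then also $\|r(z)\|\ge d_*\varepsilon(z)/(4\kappa)$.*

*Proof.* See Appendix B.3. ∎

**Theorem 11.** *For $0<\tau\le\tau_0$ and every $x_0\notin\Sigma$, iteration (2) satisfies*
$$d(x_{m+1})\ge\min\{d_*,(1+\tau\gamma/20)\,d(x_m)\},\qquad \varepsilon(x_m)\le\frac{4}{d(x_0)}(1-c\tau\gamma)^m\varepsilon(x_0).$$

*Proof.* For the first estimate we use a penalization argument of Ekeland type. Put $L=1+\tau\gamma/20$ and suppose that $d(Gx)<\min\{d_*,Ld(x)\}$. Let $\zeta\in S$ minimize
$$d(G\zeta)+L\operatorname{dist}(\zeta,x).$$
Comparison with $x$ gives $d(G\zeta)<d_*$ and $\operatorname{dist}(\zeta,x)<d(x)$. Hence $\zeta\notin\Sigma$ and $d(G\zeta)>0$.

Let $y\in\Sigma$ be nearest to $G\zeta$. The function $\operatorname{dist}(G\,\cdot,y)$ is smooth near $\zeta$. It bounds $d(G\,\cdot)$ from above, with equality at $\zeta$. By minimality, its gradient $DG(\zeta)^Tq$ has norm at most $L$. Lemma 10 makes this norm at least $1+\tau\gamma/16$, a contradiction.

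Next we prove
$$d(x)\ge d_*\quad\Longrightarrow\quad\eta(x)\ge\frac{d_*}{16\kappa}\,\varepsilon(x).\tag{10}$$
We may assume $\eta(x)<\varepsilon(x)/2$. Some $\mu_j$ lies within $\eta(x)$ of $\mu(x)$, and necessarily $j\ge2$. Choose the sign of $u_j$ so that $u_j^TAx\ge0$, and let $z=x+su_j$ with $s\ge0$.

Then $\|z\|_A\ge\|x\|_A$, while $(\mu_jA-M)z$ and $z^T(\mu_jA-M)z$ do not depend on $s$. Hence $\mu(z)$ lies between $\mu(x)$ and $\mu_j$, which gives $\varepsilon(z)\ge\varepsilon(x)/2$. Since the Rayleigh quotient is the shift that minimizes the residual, also $\eta(z)\le2\eta(x)$.

As $s\to\infty$, the normalized $z$ tends to a point of $\Sigma$. So for some $s$ it has $d(z)=d_*$. Lemma 10(b) and (3) then give (10).

Combining (10) with (3), we get $\eta^2\ge c\,\mathsf{gap}\,\varepsilon$ wherever $d\ge d_*$. We may take $c\le1/40$. At such points Lemma 2 gives $\varepsilon(Gx)\le(1-c\tau\gamma)\varepsilon(x)$.

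By the first estimate, $d(x_m)\ge d_*$ for all $m\ge m_0=\lceil\log_+(d_*/d(x_0))/\log L\rceil$. Finally, $\varepsilon(x_m)$ is nonincreasing and
$$(1-c\tau\gamma)^{-m_0}\le L^{m_0}\le4/d(x_0).\qquad∎$$

**Remark 12.** For the two-level overlapping Schwarz preconditioner with fixed relative overlap, $\kappa$ is bounded independently of both mesh sizes [16]. The constants in Theorem 11 are then mesh independent. No smallness of the coarse mesh size is needed.

## 6 The block flow

For $X\in\mathbb R^{n\times k}$ of full rank, let
$$f(X)=\operatorname{tr}\bigl((X^TMX)^{-1}X^TAX\bigr),\qquad \dot X=-B^{-1}\nabla f(X).$$
Here we use the original variables. Since $X^T\nabla f=0$, the matrix $X^TBX$ is conserved. When $X^TBX=I$, the span of $X$ follows the gradient flow of $f$ on the Grassmannian with the metric induced by $B$. This is the direct block version of the construction in [13].

For $B=M$, no Ritz value increases along this flow. For general $B$, the smallest one can.

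**Theorem 13.** *For $n=4$ and $k=2$, there are $A,M,B$ with simple eigenvalues for which a trajectory runs from $\operatorname{span}\{u_1,u_4\}$ to $\operatorname{span}\{u_2,u_3\}$. Both saddles have index two, so this flow is not Morse–Smale.*

*Proof.* Write $b_\theta=(\cos\theta,\sin\theta)^T$. For $\theta_1\not\equiv\theta_2\pmod\pi$, let $M_1$ be the matrix that makes $b_{\theta_1},b_{\theta_2}$ orthonormal, and put $C=M_1b_{\theta_2}b_{\theta_2}^TM_1$. Take
$$B=\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix},\qquad M=M_1\oplus I,\qquad A=(M_1+\sigma\alpha C)\oplus\operatorname{diag}(2,2+\sigma).$$
The eigenvalues are $1,\ 1+\sigma\alpha,\ 2,\ 2+\sigma$.

Consider the torus of planes $\operatorname{span}\{(b_\theta,0),(0,b_\phi)\}$. The two saddles in the statement are $P=(\theta_1,\pi/2)$ and $Q=(\theta_2,0)$. On the torus,
$$f=3+\sigma\bigl(\alpha g(\theta)+\sin^2\phi\bigr),$$
where $g=b_\theta^TCb_\theta/b_\theta^TM_1b_\theta$ has a nondegenerate minimum at $\theta_1$ and a nondegenerate maximum at $\theta_2$. For $\sigma=0$ the torus is critical, and the Hessian is nondegenerate in the normal directions.

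To compute the induced metric, let $W=(b_\theta,0)\wedge(0,b_\phi)$ and $\psi=\theta-\phi$, and put $\ell=\frac14\cos^2\psi$. In the inner product induced by $B$,
$$\|W\|^2=1-\ell,\qquad \|W_\theta\|^2=\|W_\phi\|^2=1-\tfrac14\sin^2\psi,\qquad\langle W_\theta,W_\phi\rangle=-\ell .$$
The metric of the normalized $W$ is therefore
$$\tfrac34(1-\ell)^{-2}\,(\mathrm d\theta^2-2\ell\,\mathrm d\theta\,\mathrm d\phi+\mathrm d\phi^2).$$
Up to a positive factor, the reduced flow in Theorem A.2 is
$$\dot\theta=-\alpha g'(\theta)-\ell\sin2\phi,\qquad\dot\phi=-\sin2\phi-\ell\alpha g'(\theta).$$

For $\alpha=0$, its orbits in $0<\phi<\pi/2$ solve $\mathrm d\theta/\mathrm d\phi=\ell$. The orbit leaving $P$ ends at a point $(\theta_*,0)$ with $0<\theta_1-\theta_*\le\pi/8$. Let $\theta_2$ range over a small closed interval centered at $\theta_*$ that avoids $\theta_1$.

On the section $\phi=\pi/4$, compare the orbit leaving $P$ with the orbit entering $Q$. The difference of their $\theta$-coordinates has opposite signs at the two ends of the interval.

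These orbits are branches of the strong unstable manifold of $P$ and the strong stable manifold of $Q$, so they vary continuously with the parameters. For small $\alpha>0$ they are separatrices of hyperbolic saddles, and the sign change persists. Fix such an $\alpha$. By Theorem A.2, the sign change also persists on the invariant torus of the full flow for small $\sigma>0$. The intermediate value theorem gives a $\theta_2$ for which the separatrices coincide.

Finally, two surfaces that share a curve in a four-dimensional manifold are not transversal. ∎

## 7 Concluding remarks

For a single vector, a preconditioner bends the failure set but does not change its topology, and the distance to that set controls convergence as it does for inverse iteration. The leading angle enters as the sharp threshold in Theorem 6, with no smallness assumption. We have not optimized $\tau_0$ or the additive term in Theorem 9. Our discrete results do not cover large steps, exact line search or momentum. Theorem 13 shows that a global block theory on the $B$-Grassmannian must allow for new saddle connections.

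## Appendix A. Instruments from dynamical systems

The Morse–Smale systems used here are smooth flows or diffeomorphisms of a closed manifold with two properties. The nonwandering set consists of finitely many hyperbolic fixed points, and all stable and unstable manifolds meet transversally.

**Theorem A.1** (Palis–Smale [12])**.** *Every smooth system sufficiently $C^1$-close to a Morse–Smale flow is topologically equivalent to it. The same holds for diffeomorphisms, with topological conjugacy.* Consequently, the equivalence class is constant along a $C^1$-continuous path of such systems.

**Theorem A.2** (Fenichel [4], for gradient flows)**.** *Let $\mathcal T$ be a closed critical manifold of $f_0$ with nondegenerate normal Hessian. For small $\sigma$, the descending gradient flow of $f_0+\sigma f_1$ has an invariant manifold that is a graph over $\mathcal T$ and contains all nearby equilibria. As $\sigma\to0$, the vector field on it, divided by $\sigma$, converges in $C^1$ to $-\operatorname{grad}(f_1|_{\mathcal T})$. The construction is continuous, and the convergence uniform, in additional parameters ranging over a compact set.*

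## Appendix B. Technical proofs

### B.1 Proof of Lemma 2

We have $DF=I-\tau H+2\tau Ax\,r^T/a$. By (3), $\|Ax\|\,\|r\|\le a$, so $\|DF-I\|\le3\tau$. For $\tau<1/3$, the homogeneous map $F$ is therefore a diffeomorphism of $\mathbb R^n\setminus\{0\}$, and $G$ is a diffeomorphism of $S$. The claims about $\Delta$ follow from (3) and
$$\Delta=\frac{2\tau\|r\|^2-\tau^2r^THr}{a(F(x))}.$$

Let $q\perp Gx$ be a unit vector. With $H=H(x)$, put
$$h_0=q^THq,\qquad v=Hq-h_0q,\qquad\beta=q^TAx/a.$$
Then $DG(x)^Tq=p/\|F(x)\|$, where
$$p=DF^Tq=(1-\tau h_0)q-\tau(v-2\beta r).\tag{11}$$
Since $(H-h_0I)q=v\perp q$, we obtain
$$h(x,p)=h_0-2\tau v^T(v-2\beta r)+O(\tau^2)(\|v\|^2+\|r\|^2).$$
Also $h(Gx,q)=h_0+\Delta\,q^TAq$. Completing the square as in Lemma 1 gives
$$h(Gx,q)-h(x,p)=2\tau\|v-\beta r\|^2+\frac{2\tau\|r\|^2}{a}\|q-\beta x\|_A^2+O(\tau^2)(\|v-\beta r\|^2+\|r\|^2).$$
Here $|q^Tx|=\tau|q^Tr|\le\tau$, so $\|q-\beta x\|_A^2\ge(1-\tau^2)/\kappa$. For small $\tau$, the right side is at least $\Delta/(2\kappa)$. ∎

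### B.2 Proof of Lemma 8

Put $g=\gamma/2$. On the level set $\varepsilon=\mathsf{gap}/2$, (3) gives $\|r\|\ge g$. Thus $T$ is smooth where it is positive, up to that level set.

Along a trajectory, $p=\operatorname{grad}T$ solves (5) and satisfies $p^Tr=1$. Parametrize the trajectory backwards by $s=T$, with primes denoting $\mathrm d/\mathrm ds$. Put $N=\|p\|$ and $Z=-hN$. Then $e=1/N$. At $s=0$ the vector $p$ is parallel to $r$, so $N(0)\le1/g$.

Equations (5) and (6) give
$$N'=Z+2\beta,\qquad Z'\ge\frac{2(1+\beta^2)+Z(Z+2\beta)}{N}=\frac{(N')^2+Z^2+4}{2N}.$$
Writing $Z=2\sinh\xi$, we deduce
$$\xi'\ge\frac{\cosh\xi}{N},\qquad \xi'\ge\frac{|N'|}{N}.$$
In particular, $\xi$ and $e^\xi/N$ are nondecreasing.

While $e^\xi\le\kappa^{-1/2}$, we have $Z\le-2K$ and hence $N'\le0$. So $N\le1/g$ and $\xi'\ge g\cosh\xi$ during this phase, which ends by $s=\pi/(2g)$. Afterwards $e^\xi/N\ge\omega:=g/\sqrt\kappa$, and therefore $\xi'\ge\omega/2$.

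Set $s_2=\pi/(2g)+(2/\omega)\log(2\kappa)$. For $s\ge s_2$ it follows that
$$e^\xi\ge2\sqrt\kappa\,e^{\omega(s-s_2)/2},\qquad N'\ge2\sinh\xi-2K\ge e^\xi/2.$$
Integrating, we find that at every point with $T>s_2$,
$$\|\operatorname{grad}T\|\ge\frac{2\sqrt\kappa}{\omega}\bigl(e^{\omega(T-s_2)/2}-1\bigr).$$

If $T(x)\le s_2$, the lemma holds. Otherwise follow the field $\operatorname{grad}T/\|\operatorname{grad}T\|^2$ from $x$. Along this curve $T$ increases at unit speed. The curve exists forever, because the sets $\{T(x)\le T\le s\}$ are compact. With $u_0=\omega(T(x)-s_2)/2$, its length is at most
$$\frac1{\sqrt\kappa}\int_{u_0}^\infty\frac{\mathrm du}{e^u-1}\le\frac1{\sqrt\kappa\,(e^{u_0}-1)} .$$
Its limit lies in $\Sigma$, since $T$ is locally bounded outside $\Sigma$. So this length bounds $d(x)$. Solving for $T(x)$ proves the lemma. ∎

### B.3 Proof of Lemma 10

*Part (a).* Use the notation of B.1. Write $h',e',\varepsilon'$ for the values at $(Gx,q)$, and assume $h'\le0$.

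We have $H=(A-M)-\varepsilon A$ with $0\preceq A-M\preceq I$. So a unit vector $w$ with $w^THw\le0$ satisfies $\|(A-M)w\|^2\le\varepsilon$, and hence $\|Hw\|\le2\sqrt\varepsilon$. This applies to $x$, and to $q$ because $h_0\le h'$. It follows that
$$\Delta=O(\tau\varepsilon),\qquad\varepsilon\le2\varepsilon',\qquad q^THr=O(\varepsilon'),\qquad\|F(x)\|=1+O(\tau\Delta).$$

Expanding $r(F(x))=(H+\Delta A)(x-\tau r)$ and using (11), we get
$$e'=q^Tr-\tau q^THr+\Delta a\beta+O(\tau\Delta),\qquad p^Tr=q^Tr-\tau q^THr+2\tau\beta\|r\|^2 .$$
Since $\Delta a=2\tau\|r\|^2+O(\tau\Delta)$, there is a constant $C_1$ with
$$|p^Tr-e'|\le C_1\tau\Delta .\tag{12}$$
The first expansion also gives $q^Tr=e'+O(\tau\varepsilon')$. Finally, $\|p\|\ge p^Tq=1-\tau h_0+2\tau\beta\,q^Tr$, so
$$\|DG(x)^Tq\|\ge1+\tau|h'|-O(\tau)(|e'|+\tau\varepsilon').$$
Choosing $c_0$ and $\tau_0$ small proves (a).

*Part (b).* Require $C_1\tau_0\le c_0$. We first show that every normal $p$ at $y\in\Sigma$ satisfies
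$$|e(y,p)|\le C_1\tau\varepsilon(y).\tag{13}$$
Transport the normal forward. Along the orbit, $r\to0$ and $\varepsilon\ge\mathsf{gap}$, so (13) holds at all sufficiently late steps.

Suppose it holds at one step. Lemma 5 and part (a) show that the pulled-back vector in (11) has norm at least one. By (12), at the preceding step
$$|e|\le C_1\tau(\varepsilon'+\Delta)=C_1\tau\varepsilon.$$
Backward induction proves (13).

Now apply (8) with $s=d(z)$. We know (13) and $\varepsilon(y)/(2\kappa)\le-h\le\varepsilon(y)$. Therefore
$$\varepsilon(z)=(1+O(s))\,\varepsilon(y),\qquad h(z,q)=h+O(s)\,\varepsilon(y),\qquad e(z,q)=hs+O(s^2+\tau)\,\varepsilon(y).$$
Choose $d_*$ small, and then $\tau_0$ small relative to $d_*$. Since $\varepsilon(y)\ge\mathsf{gap}$ and $\|r(z)\|\ge|e(z,q)|$, all assertions in (b) follow. ∎

### B.4 Multiple eigenvalues

Choose $M_j\to M$ with simple spectrum and with the same $\lambda_1$. This leaves $\kappa$ unchanged. Along a subsequence, the failure sets $\Sigma_j$ converge in the Hausdorff distance to a compact set $\Sigma'$.

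If $x\notin\Sigma$, its orbit enters $\{\mu>\mu_2\}$. This persists for nearby points and large $j$, so $x\notin\Sigma'$.

If $x\notin\Sigma'$, its distance to $\Sigma_j$ is bounded below for large $j$. Theorem 9, or Theorem 11, then gives a time independent of $j$ at which the perturbed orbit has $\varepsilon\le\mathsf{gap}_j/2$. Passing to the limit shows that $x\notin\Sigma$.

Thus $\Sigma'=\Sigma$. The distance functions converge uniformly, and the estimates in Theorems 6, 9 and 11 pass to the limit. ∎

## References

1. F. Alimisis, D. Kressner, N. Shao, B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665.
2. S. B. Angenent. The Morse–Smale property for a semi-linear parabolic equation. *J. Differential Equations* 62 (1986).
3. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS* (2017).
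4. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31 (1979).
5. U. Helmke, J. B. Moore. *Optimization and Dynamical Systems*. Springer, 1994.
6. D. B. Henry. Some infinite-dimensional Morse–Smale systems defined by parabolic partial differential equations. *J. Differential Equations* 59 (1985).
7. R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed., Section 7.4. Cambridge University Press, 2013.
8. A. V. Knyazev, K. Neymeyr. A geometric theory for preconditioned inverse iteration III. *Linear Algebra Appl.* 358 (2003).
9. A. V. Knyazev, K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.* 31 (2009).
10. J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations* 38 (1980).
11. K. Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. *SIAM J. Numer. Anal.* 50 (2012).
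12. J. Palis, S. Smale. Structural stability theorems. In *Global Analysis*, Proc. Sympos. Pure Math. 14, AMS, 1970.
13. N. Shao, W. Chen. Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143.
14. N. Shao, W. Chen, Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786.
15. M. Shub, A. T. Vasquez. Some linearly induced Morse–Smale systems, the QR algorithm and the Toda lattice. *Contemp. Math.* 64 (1987).
16. A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
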